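# A sharp sampling threshold for recovering low-tubal-rank tensors from coefficients in a worst-case ortho-normal basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Ai, Du, Fang and Mei showed that tensor nuclear norm minimisation recovers an $n\times n\times n_3$ tensor of tubal rank $r$ and coherence $\nu$ from $O(\nu rnn_3\log^2(nn_3))$ random coefficients in any ortho-normal basis. We determine how far this count can be lowered. Put $d=rnn_3$ and $m^*=2\nu d\log d$, with the natural logarithm, and fix $\delta\in(0,1)$. For $K\le\nu\le n/(Kr\log^4d)$, where $K=K(\delta)$, we construct a basis in which no non-adaptive mask of at most $(1-\delta)m^*$ coefficients, with any decoder, guarantees exact recovery with probability above $\delta$. Conversely, in every basis, uniform Bernoulli sampling of $(1+\delta)m^*$ expected coefficients lets the original convex program succeed with probability tending to one as $d\to\infty$. In this range, the original method is therefore asymptotically optimal in the worst case, including the leading constant.

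## 1 | INTRODUCTION

Videos and dynamic magnetic resonance images are order-3 tensors that often have low-rank structure. The tensor singular value decomposition (t-SVD) [1] measures this structure by the tubal rank, whose convex surrogate is the tensor nuclear norm (TNN). Minimising the TNN completes incoherent tensors from random entries [2, 3].

Imaging devices usually measure expansion coefficients instead of entries. For matrices, Gross [4] proved that $O(\nu rn\log^2n)$ random coefficients suffice in any basis. For Fourier-type bases he obtained a single logarithm, which is tight up to a constant factor. Ma et al. [5] extended the any-basis theorem to the t-SVD. Their guarantee might be improved by a sharper analysis, another decoder or a better mask. The last option is natural, since their own experiments use variable-density masks.

For matrix entries, these options are understood up to constant factors. At incoherence $\mu$, sparse uniform sampling needs order $\mu rn\log n$ entries [6]. Improving on Ding and Chen [7], Hariri [8] and Yan et al. [9] showed that nuclear norm minimisation attains this order, without a joint coherence assumption. Designed masks can do better [10]. For $r\ge2$ and constant error probability, the optimal non-adaptive count has order $\min\{n^2,\mu rn\log r\}$ [11].

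We show that this saving does not extend to arbitrary bases. For large coherence and sparse sampling, we construct one basis in which every non-adaptive design needs asymptotically $2\nu rnn_3\log(rnn_3)$ coefficients (Theorem 1). Already for $n_3=1$, $r=2$ and large constant $\nu$, this gives order $n\log n$, whereas designed entry sampling needs order $n$. We then prove that uniform sampling and TNN minimisation attain the same constant under either coherence condition of ref. [5] (Theorem 2). We know of no earlier determination of this constant, even for matrices.

Section 2 fixes notation, and Section 3 states the results. Sections 4 and 5 prove them. Section 6 gives examples for small coherence and Fourier-type bases, and Section 7 concludes. The appendices contain the deferred proofs.

## 2 | BRIEF OVERVIEW OF t-SVD

### 2.1 | Notations and preliminaries

Tensors are real, $n\ge3$, and $[m]=\{1,\dots,m\}$. Table 1 lists the recurring symbols.

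**TABLE 1** Basic notations

| Symbol | Meaning |
|---|---|
| $N,\ d,\ \varepsilon$ | $n^2n_3,\ \ rnn_3,\ \ 2\nu r/n$ |
| $\overline{\mathcal A}$ | Block-diagonal matrix of the Fourier slices of $\mathcal A$ (unnormalised DFT along mode 3) |
| $\widetilde{\mathcal A}$ | Hermitian dilation $\begin{pmatrix}0&\overline{\mathcal A}\\ \overline{\mathcal A}^H&0\end{pmatrix}$ |
| $\Vert\mathcal A\Vert,\ \Vert\mathcal A\Vert_{\rm TNN}$ | Spectral and nuclear norms of $\overline{\mathcal A}$ |
| $\langle\cdot,\cdot\rangle,\ \Vert\cdot\Vert_F$ | Entrywise inner product and its norm |

For $n\times n\times n_3$ tensors,
$$\|\mathcal A\|\le\sqrt{n_3}\|\mathcal A\|_F,\qquad \|\mathcal A\|_F^2\le n\|\mathcal A\|^2,\qquad n_3|\langle\mathcal A,\mathcal B\rangle|\le\|\mathcal A\|\|\mathcal B\|_{\rm TNN}.\tag{1}$$

Besides the inequalities of Azuma and Chernoff and Gaussian concentration, we use four published facts.

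**Fact 1** [12]. If $b\ge\ell$ and $A\in[-1,1]^{b\times\ell}$, then some $\xi\in\{\pm1\}^\ell$ satisfies $\|A\xi\|_\infty\le C\sqrt{\ell\log(2b/\ell)}$, with $C$ absolute.

**Fact 2** [13, Lemma 3.4]. Independent bounded random Hermitian matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}$.

**Fact 3** [14]. Let $\xi_i$ be independent centred vectors in a Hilbert space, with $\|\xi_i\|\le B$ and $\sum_i\mathbb E\|\xi_i\|^2\le\sigma^2$. Then $\mathbb P\{\|\sum_i\xi_i\|\ge x\}\le2\exp(-x^2/(2\sigma^2+2Bx/3))$.

**Fact 4** (Stahl [15]). For Hermitian $A,B$ there is a positive measure $\mu$ on $[-\|B\|,\|B\|]$ such that $\operatorname{tr}e^{A+sB}=\int e^{sx}\,d\mu(x)$ for all real $s$.

### 2.2 | Tensor singular value decomposition

Under $\mathcal A\mapsto\overline{\mathcal A}$, the t-product $*$ and the tensor transpose become the matrix product and the conjugate transpose. The tubal rank is the largest rank of a Fourier slice. A tensor of tubal rank $r$ has a reduced t-SVD $\mathcal M=\mathcal U*\mathcal S*\mathcal V^T$, where every Fourier slice of $\mathcal U,\mathcal V\in\mathbb R^{n\times r\times n_3}$ has ortho-normal columns.

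Put $\mathcal E=\mathcal U*\mathcal V^T$, so that $\|\mathcal E\|_F^2=r$ and $\|\mathcal E\|_{\rm TNN}=rn_3$. The tangent space $T=\{\mathcal U*\mathcal X^T+\mathcal X'*\mathcal V^T\}$ has dimension $r(2n-r)n_3\in[d,2d]$. Its projections satisfy
$$\|\mathcal P_{T^\perp}\mathcal A\|\le\|\mathcal A\|,\qquad\|\mathcal P_T\mathcal A\|_F^2\le\|\mathcal U^T*\mathcal A\|_F^2+\|\mathcal A*\mathcal V\|_F^2\le2r\|\mathcal A\|^2.\tag{2}$$
Among tensors whose Fourier slices all have rank exactly $r$, both $\mathcal E$ and $\mathcal P_T$ depend continuously on $\mathcal M$.

## 3 | THEOREM AND METHOD

Let $\{\mathcal W_a\}_{a\in[N]}$ be an ortho-normal basis for $\langle\cdot,\cdot\rangle$.

**Definition 1** [5, Definition 11]. A tensor $\mathcal M$ of tubal rank $r$ has coherence $\nu$ if either
$$\max_a\|\mathcal W_a\|^2\le\nu/n\tag{3}$$
(the Fourier-type case), or
$$\max_a\|\mathcal P_T\mathcal W_a\|_F^2\le\varepsilon\quad\text{and}\quad\max_a\langle\mathcal W_a,\mathcal E\rangle^2\le\nu r/N.\tag{4}$$

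In both cases $\nu\ge1$ and $\|\mathcal P_T\mathcal W_a\|_F^2\le\varepsilon$, by Equations (1), (2) and Parseval's identity.

A *mask* is a set $\Omega\subset[N]$. A *decoder* is a Borel function of $\Omega$ and the coefficients $\langle\mathcal W_a,\mathcal M\rangle$, $a\in\Omega$. A *Bernoulli mask of rate $p$* contains each index independently with probability $p$. Ref. [5] combines such a mask with the program
$$\min_{\mathcal X}\|\mathcal X\|_{\rm TNN}\quad\text{subject to}\quad\langle\mathcal W_a,\mathcal X\rangle=\langle\mathcal W_a,\mathcal M\rangle,\quad a\in\Omega.\tag{5}$$

**Theorem 1** *For every $\delta\in(0,1)$ there is $K$ with the following property. If*
$$K\le\nu\le\frac{n}{Kr\log^4d},\tag{6}$$
*then there are an ortho-normal basis and a random tensor $\mathcal M$ such that:*

1. *Each basis element is a rank-one matrix placed on one frontal slice.*
2. *$\mathcal M$ always has tubal rank $r$ and satisfies Equation (4).*
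3. *For every mask with $|\Omega|\le(1-\delta)\,2\nu d\log d$, every decoder returns $\mathcal M$ with probability at most $\delta$.*

By averaging, the conclusion extends to random masks and decoders whose randomness is independent of $\mathcal M$. For each such scheme within this budget, some fixed tensor satisfying Equation (4) is recovered with probability at most $\delta$. The basis measures one frame at a time, as do the bases in the experiments of ref. [5].

**Theorem 2** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $\mathcal M$ have tubal rank $r$ and coherence $\nu$ in any ortho-normal basis, and suppose $\varepsilon\log d\le1/\delta$. If $\Omega$ is a Bernoulli mask of rate*
$$p\ge1-d^{-(1+\delta)\varepsilon},\tag{7}$$
*then $\mathcal M$ is the unique minimiser of Equation (5) with probability at least $1-Cd^{-c}$.*

Both numerical hypotheses hold if $p\le1$ and $pN\ge(1+\delta)\,2\nu d\log d$. Since $|\Omega|$ concentrates around $pN$, the two theorems give the following.

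**Corollary 1** *Let $m$ be the least number such that every ortho-normal basis admits a random mask of size at most $m$, and a decoder, recovering each fixed tensor of tubal rank $r$ and coherence $\nu$ with probability at least $1/2$. If $\nu\to\infty$ and $\nu r\log^4d=o(n)$, then*
$$m=(2+o(1))\,\nu rnn_3\log(rnn_3).$$

Theorem 1 starts from the missed-row obstruction of Candès and Tao [6]. In the standard basis, a mask can defeat it by sampling the same columns in every row. Our basis superposes many completion problems with independently shuffled rows, so that no mask is aligned with most of them.

For Theorem 2 we replace the golfing scheme of refs. [4, 5] by a process that deletes coefficients one at a time. It is a continuous-time version of the reverse iterative volume sampling of Dereziński and Warmuth [16]. The use of Fact 4 for comparison with a Gaussian matrix is due to Tropp [17]. In the Fourier-type case we also average over sample splits, as in cross-fitting [18]. A related averaging appears in ref. [9].

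## 4 | PROOF OF THEOREM 1

We construct the basis and the tensor, state two lemmas, and deduce the theorem. The lemmas are proved afterwards. Throughout, $K$ is large in terms of $\delta$, and $C$ denotes absolute constants.

**Parameters.** Let $\eta=\delta/10$ and $\alpha=4\eta^{-1}\log(e/\delta)$. Let $J$ be the least power of two with $J\ge65e^{4\alpha}\log^3d$. Put
$$b=\lfloor n/(rJ)\rfloor,\qquad\ell=\lfloor1/(\varepsilon J)\rfloor+1,\qquad\rho=\ell/b,\qquad n_0=\lceil\eta n\rceil.$$
Equation (6) gives $n\ge K^2r$ and $1/(\varepsilon J)\ge K\log d/(260e^{4\alpha})$. Hence
$$J\ell>1/\varepsilon,\qquad\ell\ge\eta^{-1}\log d,\qquad\frac1{2\nu}\le\rho\le\frac{1+\eta}{2\nu},\qquad r\le n_0.\tag{8}$$

Call the mode-2 fibre $f=(i,:,k)$ a *carrier* if $i\le n_0$, and *ordinary* otherwise. There are $R=(n-n_0)n_3\ge(1-2\eta)nn_3$ ordinary fibres. Put $R'=\lceil\eta R/2\rceil$, so that $\eta d/4\le rR'\le d$.

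A uniform $\ell$-subset of $[b]$ misses a given $i$-set with probability $\theta_i=\binom{b-i}{\ell}/\binom b\ell\le e^{-\rho i}$. Let $s$ be the largest integer with $\theta_srR'\ge\alpha$. Then $\rho s\le\log d$, so $s\le\eta b$. For $i\le s$,
$$\frac{\theta_{i+1}}{\theta_i}=1-\frac{\ell}{b-i}\ge1-\frac{\rho}{1-\eta}\ge e^{-(1+2\eta)\rho}\ge\frac12.$$
Thus $e^{-(1+2\eta)\rho(s+1)}\le\theta_{s+1}<4\alpha/(\eta d)\le d^{-(1-\eta)}$. Writing $\theta=\theta_s$, we obtain
$$\frac\alpha r\le\theta R'\le\frac{2\alpha}r,\qquad s+1\ge(1-4\eta)\,2\nu\log d.\tag{9}$$

**Lemma 1** *There are permutations $\sigma_{f,j}$ of $[b]$, for ordinary $f$ and $j\in[J]$, with the following property. Take any $R'$ ordinary fibres and any $s$-set $G_f\subset[b]$ for each. If $j\in[J]$ and the $\ell$-set $B\subset[b]$ are uniform and independent, then*
$$\mathbb P\{B\text{ meets }\sigma_{f,j}(G_f)\text{ for all these }f\}\le e^{-\alpha/(2r)}.$$

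**The basis.** Label $rJb$ of the unit vectors of $\mathbb R^n$ as $\mathbf e_{l,j,x}$, with $(l,j,x)\in[r]\times[J]\times[b]$. Let $H$ be a $\pm1$ Hadamard matrix of order $J$. Let $O^{(m)}$ be the Hartley matrix of order $m$, which is orthogonal with entries of size at most $\sqrt{2/m}$. For $(l,x,h)\in[r]\times[b]\times[J]$, define
$$q_{f,l,x,h}=\begin{cases}J^{-1/2}\sum_jH_{hj}\,\mathbf e_{l,j,\sigma_{f,j}(x)},&f\text{ ordinary},\\[2pt] J^{-1/2}\sum_{j,x'}H_{hj}O^{(b)}_{xx'}\,\mathbf e_{l,j,x'},&f\text{ a carrier}.\end{cases}$$
Together with the unlabelled unit vectors, these form an ortho-normal basis of $\mathbb R^n$ for each $f$. Placing them on fibre $f$ gives a tensor basis with property 1.

**The tensor.** Independently for each $l\in[r]$, choose $j_l\in[J]$ and an $\ell$-set $B_l\subset[b]$ uniformly. Put
$$v_l=\ell^{-1/2}\sum_{x\in B_l}\xi_{l,x}\,\mathbf e_{l,j_l,x}.$$
By Fact 1 and Equation (8), the signs $\xi_{l,x}$ can be chosen so that
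$$\max_x\Big(\sum_{x'\in B_l}O^{(b)}_{xx'}\xi_{l,x'}\Big)^2\le\frac{C\ell\log(4\nu)}b.\tag{10}$$
Let $\mathcal V$ have first frontal slice $[v_1,\dots,v_r]$ and all other slices zero.

We also need $w\in\mathbb R^{n_3}$ whose DFT has entries $\pm1$ and which satisfies $w_k^2\le C/n_3$. To obtain it, write $w_k=n_3^{-1}\sum_{\omega\bmod n_3}\hat w_\omega\cos(2\pi\omega(k-1)/n_3)$ with $\hat w_\omega=\hat w_{-\omega}$, and apply Fact 1 to the $\lfloor n_3/2\rfloor+1$ free signs. Put $\mathcal U(i,l,k)=O^{(n_0)}_{il}w_k$ for $i\le n_0$, and zero otherwise. All Fourier slices of $\mathcal U$ and $\mathcal V$ have ortho-normal columns.

**Lemma 2** *There is $\zeta>0$ such that, for every outcome of $\mathcal V$ and every $\mathcal X$ within $\zeta$ of $\mathcal U$ in each entry, $\mathcal X*\mathcal V^T$ has tubal rank $r$ and satisfies Equation (4).*

Let $\mathcal X$ be uniform in this cube, independently of $\mathcal V$, and put $\mathcal M=\mathcal X*\mathcal V^T$. Property 2 holds. The fibre $f=(i,:,k)$ of $\mathcal M$ is $\sum_l\mathcal X_{f,l}v_l$, where $\mathcal X_{f,l}=\mathcal X(i,l,k)$.

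**Failure of every mask.** Fix $\Omega$ as in property 3. For ordinary $f$, let $G_{f,l}$ be the set of $x$ such that $q_{f,l,x,h}$ is sampled for some $h$. Call $(f,l)$ *light* if $|G_{f,l}|\le s$. By Equation (9), the number of other pairs is at most
$$\frac{|\Omega|}{s+1}\le\frac{1-10\eta}{1-4\eta}\,d\le(1-\eta)rR.$$
So at least $\eta rR$ pairs are light. It follows that at least $\eta r/2$ values of $l$ have $R'$ or more light fibres.

For each such $l$, take $R'$ light fibres, enlarge their sets to size $s$, and apply Lemma 1. By independence over $l$, except with probability $e^{-\eta\alpha/4}\le\delta$, some pair satisfies
$$B_l\cap\sigma_{f,j_l}(G_{f,l})=\emptyset.$$
Then no observed coefficient depends on $\mathcal X_{f,l}$. Given $\mathcal V$ and the other entries of $\mathcal X$, the decoder's output is fixed while $\mathcal X_{f,l}$ is uniform on an interval. The output therefore equals $\mathcal M$ with conditional probability zero. ∎

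### 4.1 | Proof of Lemma 1

Choose all permutations uniformly and independently. Fix the fibres and the sets $G_f$, and let $u$ be the probability in the lemma. It is a function of the $JR'$ independent uniform $s$-sets $F_{f,j}=\sigma_{f,j}(G_f)$. With $z=\theta R'\le2\alpha$, we have $\mathbb Eu=(1-\theta)^{R'}\le e^{-z}$.

Replace one element of $F_{f,j}$ by some $x'\notin F_{f,j}$. The event can gain only outcomes with this $j$ in which $B$ misses the old set and contains $x'$. The same applies to losses, with the two sets exchanged. So $u$ changes by at most
$$\frac1J\cdot\frac{\theta\ell}{b-s}\le\frac{2\theta\rho}J.$$

Reveal the $JR's$ elements one at a time. Two possible values of the next element are coupled by transposing them, and the resulting sets differ by at most one replacement. The Doob martingale of $u$ thus has increments of size at most $2\theta\rho/J$. Since $e^{-z/2}-e^{-z}\ge\frac z2e^{-2\alpha}$, Azuma's inequality and $\rho s\le\log d$ give
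$$\mathbb P\{u>e^{-z/2}\}\le\exp\Big(-\frac{e^{-4\alpha}JR'}{32s\rho^2}\Big)\le d^{-\frac{65}{32}sR'}.$$
There are at most $R^{R'}b^{sR'}\le d^{2sR'}$ choices of fibres and sets. Hence some permutations give $u\le e^{-z/2}\le e^{-\alpha/(2r)}$ for all choices at once. ∎

### 4.2 | Proof of Lemma 2

There are finitely many outcomes of $\mathcal V$. By continuity, it suffices to prove Equation (4) with strict inequalities at $\mathcal X=\mathcal U$.

Let $\mathcal W$ be the unit vector $q$ placed on fibre $(i,:,k)$. Then
$$\|\mathcal W*\mathcal V\|_F^2=\sum_l\langle q,v_l\rangle^2,\qquad\langle\mathcal W,\mathcal E\rangle=\sum_l\mathcal U(i,l,k)\langle q,v_l\rangle.$$
For a basis vector $q$, at most one $\langle q,v_l\rangle$ is non-zero.

On an ordinary fibre, $\mathcal U^T*\mathcal W=0$ and $\langle\mathcal W,\mathcal E\rangle=0$. The supports of $q$ and $v_l$ share at most one point. Equations (2) and (8) give $\|\mathcal P_T\mathcal W\|_F^2\le1/(J\ell)<\varepsilon$.

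On a carrier, $\|\mathcal U^T*\mathcal W\|_F^2\le2r/n_0$. Equation (10) and $Jb\ge n/(2r)$ give $\langle q,v_l\rangle^2\le Cr\log(4\nu)/n$. Therefore
$$\|\mathcal P_T\mathcal W\|_F^2\le\Big(\frac2\eta+C\log(4\nu)\Big)\frac rn,\qquad\langle\mathcal W,\mathcal E\rangle^2\le\frac{C\log(4\nu)}\eta\cdot\frac rN.$$
Both are strictly below the required bounds because $\nu\ge K$. ∎

## 5 | PROOF OF THEOREM 2

Here and in the appendices, positive constants $c,C$ depend only on $\delta$. We may assume that $d$ is large. Adding constraints preserves unique recovery, so we may also assume equality in Equation (7).

Write $p(x)=1-d^{-(1+x)\varepsilon}$. Since $\varepsilon\log d\le1/\delta$, for $x\in[0,1]$ we have
$$c\,\varepsilon\log d\le p(x)\le2\varepsilon\log d,\qquad1-p(x)\ge e^{-2/\delta},\qquad p(\delta/2)\ge(1+c)p(\delta/4).\tag{11}$$
Put $\phi_a=\mathcal P_T\mathcal W_a$ and $e_a=\langle\mathcal W_a,\mathcal E\rangle$. For $S\subset[N]$, define $A_S=\sum_{a\in S}\phi_a\otimes\phi_a$ on $T$, so that $A_{[N]}=I$. A tensor is *supported on $S$* if it lies in the span of $\{\mathcal W_a:a\in S\}$.

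The proof rests on two propositions, proved in the appendices. The first is the standard duality criterion.

**Proposition 1** *Suppose $A_\Omega$ is invertible, and some $\mathcal Y$ supported on $\Omega$ has $\mathcal P_T\mathcal Y=\mathcal E$ and $\|\mathcal P_{T^\perp}\mathcal Y\|<1$. Then $\mathcal M$ is the unique minimiser of Equation (5).*

**Proposition 2** *Fix $\mathcal D\in T$, and let $\Omega$ be a Bernoulli mask of rate at least $p(\delta/2)$. With probability at least $1-Cd^{-c}$, $A_\Omega$ is invertible and there is $\mathcal Y$ supported on $\Omega$ such that $\mathcal P_T\mathcal Y=\mathcal D$ and:*

*(a) under Equation (3), $\|\mathcal P_{T^\perp}\mathcal Y\|\le C\|\mathcal D\|_F/\sqrt r$;*

*(b) under Equation (4), if $\mathcal D=\mathcal E$, then $\|\mathcal P_{T^\perp}\mathcal Y\|\le1/2$.*

Under Equation (4), the theorem follows at once. Under Equation (3), the constant in (a) may exceed one, so we use (a) only to correct a small error.

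Let $L=\lceil4/\delta^2\rceil$, $\lambda=(1+\delta)\varepsilon\log d$ and $p_1=1-e^{-\lambda/L}$. Realise $\Omega$ as the union of independent Bernoulli masks $\Omega^1,\dots,\Omega^L$ of rate $p_1$, with indicators $\chi_{ia}$. Any $L-1$ of them have a union of rate at least $p(\delta/2)$. Also $Lp_1\ge\lambda(1-\lambda/(2L))\ge\lambda(1-\delta/4)$, so
$$\Lambda:=2Lp_1/\varepsilon\ge(2+\delta)\log d.\tag{12}$$
Define $\mathcal Z_i=p_1^{-1}\sum_a\chi_{ia}e_a\mathcal W_a$.

**Lemma 3** *Under Equation (3), $\|\mathcal P_{T^\perp}(L^{-1}\sum_i\mathcal Z_i)\|\le1-\delta/24$ with probability at least $1-Cd^{-c}$.*

Consider the errors $\mathcal D_i=\mathcal E-\mathcal P_T\mathcal Z_i=\sum_a(1-\chi_{ia}/p_1)e_a\phi_a$. By Equation (1), $|e_a|\le r\sqrt{\nu/n}=\sqrt{r\varepsilon/2}$. So the summands have norm at most $\sqrt r\,\varepsilon/p_1$, and their total variance is at most $r\varepsilon/p_1$. Since $\varepsilon/p_1\le L/\log d$, Fact 3 gives
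$$\mathbb P\{\|\mathcal D_i\|_F>\gamma\sqrt r\}\le2d^{-\gamma^2/(3L)},\qquad0<\gamma\le1.$$

The tensor $\mathcal D_i$ is independent of $\bigcup_{i'\ne i}\Omega^{i'}$. Apply Proposition 2(a) to this union, conditionally on $\Omega^i$, and choose $\gamma=\gamma(\delta)$ small. With probability at least $1-Cd^{-c}$, we obtain tensors $\mathcal Y_i$ supported on $\Omega$ with $\mathcal P_T\mathcal Y_i=\mathcal D_i$ and $\|\mathcal P_{T^\perp}\mathcal Y_i\|\le\delta/48$ for all $i$. Together with Lemma 3, this shows that $\mathcal Y=L^{-1}\sum_i(\mathcal Z_i+\mathcal Y_i)$ meets Proposition 1. ∎

### 5.1 | Proof of Lemma 3

Let $w=\sqrt{\nu/n}$ and $x_a=e_a/(rw)$. Let $Q_a$ be the Hermitian dilation of $w^{-1}\mathcal P_{T^\perp}\mathcal W_a$. Then
$$|x_a|\le1,\qquad\|Q_a\|\le1,\qquad\sum_ax_aQ_a=0,\qquad Lp_1\sum_ax_a^2=\Lambda.$$
The norm to be bounded equals $\Lambda^{-1}\lambda_{\max}(\sum_{i,a}\chi_{ia}x_aQ_a)$.

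Put $g(x)=\log(\sinh x/x)\le x^2/6$, with $g(0)=0$, and $B_a=x_aQ_a-g(x_a)I$. Convexity gives $e^{xQ_a}\preceq(\cosh x)I+(\sinh x)Q_a$. Since $x\coth x\le1+x^2/3$,
$$e^{B_a}\preceq(1+x_a^2/3)I+x_aQ_a.$$
Summing, the linear terms cancel:
$$\sum_{i,a}\log\mathbb Ee^{\chi_{ia}B_a}\preceq Lp_1\sum_a(e^{B_a}-I)\preceq\frac\Lambda3I.$$
The dimension is $2nn_3\le2d$. By Fact 2 and Markov's inequality, except with probability $2d^{-\delta/4}$,
$$\lambda_{\max}\Big(\sum_{i,a}\chi_{ia}B_a\Big)\le\frac\Lambda3+\Big(1+\frac\delta4\Big)\log d.$$
By Chernoff's inequality, $\sum_{i,a}\chi_{ia}x_a^2\le(1+\delta/4)\Lambda$ except with probability $e^{-\delta^2\Lambda/48}$. Using Equation (12), the norm is then at most
$$\frac13+\frac{1+\delta/4}{2+\delta}+\frac{1+\delta/4}6\le1-\frac\delta{24}.\qquad∎$$

## 6 | EXAMPLES

Theorem 1 needs large $\nu$, and its basis does not satisfy Equation (3). For Bernoulli masks, two simpler examples show that Equation (7) remains sharp outside that setting.

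### 6.1 | Small coherence

Suppose $\nu\ge1+\varepsilon$, and put $k=\lfloor1/\varepsilon\rfloor+1\le n/(2r)$. Fix any $\mathcal U,\mathcal V$. Since $k\dim T\le N$, we can split $[N]$ into $\dim T$ blocks of size at least $k$, of which $d-1$ designated blocks have size exactly $k$.

Choose a linear isometry from the tensor space onto $\mathbb R^N$ that maps:

- $\mathcal E$ to $\sqrt{r/N}\,\mathbf 1$;
- the $d$-dimensional space $\{\mathcal U*\mathcal X^T\}$ onto the span of $\mathbf 1$ and the designated block indicators;
- $T$ onto the vectors that are constant on every block.

These three nested subspaces have matching dimensions, so such an isometry exists. Pull back the standard basis. Then $\|\phi_a\|_F^2\le1/k<\varepsilon$ and $e_a^2=r/N<\nu r/N$.

Let $\mathcal M$ be $\mathcal E$ plus small independent uniform multiples of the pulled-back designated indicators. It has tubal rank $r$ and, by continuity, satisfies Equation (4). An unsampled designated block hides its multiplier. Hence every decoder succeeds with probability at most $\exp(-(d-1)(1-p)^k)$.

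### 6.2 | Fourier-type bases

Let $k,r$ be powers of two and $\nu_0$ a positive integer. Put $n=2kr\nu_0$ and $b=n/r$, and take any $\nu>\nu_0$. The construction is a variant of the Pauli basis used for the lower bound in ref. [4].

Let $E_{i,j}$ denote the $b\times b$ matrix units, indexed modulo $b$. Split each cyclic diagonal $\{E_{i,i+x}\}_i$ into groups of $2k$, keeping $E_{0,x}$ and $E_{-x,0}$ together. Mix each group by a normalised Hadamard matrix. Take Kronecker products with $r^{-1/2}P$, where $P$ ranges over the $r^2$ real Pauli matrices, which are mutually orthogonal signed permutation matrices. Place each result on each frontal slice in turn. This gives an ortho-normal basis with $\|\mathcal W_a\|^2=1/(2kr)=\nu_0/n$.

Let $\mathcal M=\mathcal E$ be $E_{0,0}\otimes I_r$ on the first frontal slice. For $x\ne0$, place $(E_{0,x}+E_{-x,0})\otimes P$ on any one slice to obtain a tensor $\mathcal Z\in T$ orthogonal to $\mathcal E$. It has exactly $k$ non-zero coefficients, because two distinct Hadamard columns agree in half their entries. There are $(b-1)r^2n_3\ge d/2$ such tensors, with disjoint coefficient supports.

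Apply a small rotation in the plane of $\mathcal E$ and $\sum\mathcal Z$ to the basis and to all the $\mathcal Z$, keeping $\mathcal M$ fixed. The new basis satisfies Equation (3). The rotated $\mathcal Z$ remain in $T$, and now $\langle\mathcal E,\mathcal Z\rangle\ne0$.

If the support of one $\mathcal Z$ is unsampled, then $\pm\mathcal Z$ are feasible directions, with TNN derivatives $\pm n_3\langle\mathcal E,\mathcal Z\rangle$. One of these is negative. So $\mathcal M$ minimises Equation (5) with probability at most $\exp(-\frac d2(1-p)^k)$.

Finally, suppose $p\le1-d^{-(1-\delta)\varepsilon}$ and $k\varepsilon\le1+\delta/2$. The latter holds in Section 6.1 if $\varepsilon\le\delta/2$, and in Section 6.2 if $\nu\le(1+\delta/2)\nu_0$. Both success probabilities are then at most $\exp(-d^{\delta/2}/2)$.

## 7 | CONCLUSION

We determined how far the any-basis guarantee of ref. [5] can be improved for exact recovery of tensors with square frontal slices.

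1. In the range of Equation (6), one frame-by-frame basis forces every non-adaptive mask and decoder to use $(1-\delta)\,2\nu d\log d$ coefficients.
2. Uniform sampling and TNN minimisation attain the leading constant 2 in every basis, under either coherence condition.
3. For Bernoulli masks, the same threshold is necessary for every fixed $\nu>1$ as $\varepsilon\to0$. For TNN minimisation it is also necessary in the Fourier-type bases of Section 6.2.

These are worst-case statements, and particular bases may need fewer coefficients. We have not determined the optimal count for adaptive sampling, or for designed masks in Fourier-type bases.

## APPENDICES

### A | Proof of Proposition 1

Let $\mathcal M+\mathcal Z$ be feasible, and let $\mathcal F\in T^\perp$ be the polar factor of $\mathcal P_{T^\perp}\mathcal Z$. Then $\|\mathcal E+\mathcal F\|\le1$ and $\langle\mathcal Y,\mathcal Z\rangle=0$. By Equation (1),
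$$\begin{aligned}\|\mathcal M+\mathcal Z\|_{\rm TNN}&\ge n_3\langle\mathcal E+\mathcal F,\mathcal M+\mathcal Z\rangle\\&=\|\mathcal M\|_{\rm TNN}-n_3\langle\mathcal P_{T^\perp}\mathcal Y,\mathcal Z\rangle+\|\mathcal P_{T^\perp}\mathcal Z\|_{\rm TNN}\\&\ge\|\mathcal M\|_{\rm TNN}+(1-\|\mathcal P_{T^\perp}\mathcal Y\|)\|\mathcal P_{T^\perp}\mathcal Z\|_{\rm TNN}.\end{aligned}$$
The norm strictly increases unless $\mathcal Z\in T$. In that case $A_\Omega\mathcal Z=0$, so $\mathcal Z=0$. ∎

### B | The deletion process

Fix $\mathcal D\in T$. For $S$ with $A_S$ invertible and $a,b\in S$, put
$$\Pi_{ab}=\langle\phi_a,A_S^{-1}\phi_b\rangle,\qquad h_a=\Pi_{aa},\qquad y_a=\langle\phi_a,A_S^{-1}\mathcal D\rangle,$$
$$\mathcal Y=\sum_{a\in S}y_a\mathcal W_a,\qquad\mathcal R_a=\mathcal W_a-\sum_{b\in S}\Pi_{ab}\mathcal W_b.$$
The matrix $\Pi$ is an orthogonal projection, $\mathcal P_T\mathcal Y=\mathcal D$ and $\|\mathcal R_a\|_F\le1$. Moreover,
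$$\Pi y=y,\qquad\sum_a\Pi_{ba}\mathcal R_a=0,\qquad\sum_ay_a\mathcal R_a=0.\tag{13}$$
If $h_a<1$, deleting $a$ preserves invertibility. By the Sherman–Morrison formula, it changes $y_b$, $\mathcal R_b$ and $\mathcal Y$ by, respectively,
$$\frac{\Pi_{ab}\,y_a}{1-h_a},\qquad\frac{\Pi_{ab}\,\mathcal R_a}{1-h_a},\qquad\Delta_a:=-\frac{y_a\mathcal R_a}{1-h_a}.\tag{14}$$

Start from $S_0=[N]$, and delete each remaining $a$ at rate $1-h_a$. Initially $\mathcal Y_0=\mathcal D$, $y_a=\langle\mathcal W_a,\mathcal D\rangle$ and $\mathcal R_a=\mathcal P_{T^\perp}\mathcal W_a$.

The *drift* of a function $F(t,S_t)$ is $\partial_tF+\sum_a(1-h_a)[F(t,S\setminus\{a\})-F(t,S)]$. By Equation (13), $\mathcal Y_t$ has zero drift. We use Dynkin's formula in the following form. If $F\ge0$ has drift at most $g(t)F$ before a stopping time, then the stopped process $F\exp(-\int_0^tg)$ is a supermartingale.

Let $p_0=p(\delta/4)=e^{-t_0}$. For a constant $c_0\in(0,1)$, let $\tau$ be the first time at which $A_{S_t}\succeq c_0e^{-t}I$ fails. For $t<\tau$ and $t\le t_0$,
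$$h_a\le\bar h(t):=\varepsilon e^t/c_0\le C/\log d\le1/2.\tag{15}$$

**Lemma 4** *For a suitable $c_0$, $\mathbb P\{\tau\le t_0\}\le Cd^{-c}$. The process can be coupled with adapted Bernoulli masks $\Omega_t$, of rate at most $e^{-t+C/\log d}$, such that $S_t\subset\Omega_t$ for $t\le\min\{\tau,t_0\}$.*

*Proof.* Give each index an independent unit-intensity Poisson process on $[0,\infty)\times[0,1]$. At a point $(t,u)$ of $a$, delete $a$ if it remains and $u<1-h_a$.

Let $\Omega_t$ contain the indices with no point $(t',u)$ satisfying $t'\le t$ and $u<1-\bar h(t')$. Its rate is $\exp(-t+\int_0^t\bar h)$, and Equation (15) gives the second claim.

Let $\Omega_t^-\subset S_t$ contain the indices with no point at all up to time $t$. Its rate is $p'=e^{-t}\ge p_0$. Put $\gamma=\delta e^{-2/\delta}/40$ and $\beta=\varepsilon^{-1}\log(1/\gamma)$. The function $x\mapsto\log(1-p'+p'e^{-\beta x})$ is convex and vanishes at zero. So, for the indicator $\chi_a$ of $a\in\Omega_t^-$,
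$$\log\mathbb Ee^{-\beta\chi_a\phi_a\otimes\phi_a}\preceq\varepsilon^{-1}\log(1-p'(1-\gamma))\,\phi_a\otimes\phi_a.$$
Convexity of $-\log(1-x)$ and Equation (11) give
$$-\log(1-p'(1-\gamma))\ge\frac{p'}{p_0}\big(-\log(1-p_0)-\gamma p_0e^{2/\delta}\big)\ge\frac{p'}{p_0}\Big(1+\frac\delta5\Big)\varepsilon\log d.$$
Take $c_1=\delta/(60\log(1/\gamma))$. Fact 2 and Markov's inequality yield
$$\mathbb P\{\lambda_{\min}(A_{\Omega_t^-})\le c_1p'\}\le2d\,e^{\beta c_1p'}d^{-(1+\delta/5)p'/p_0}\le2d^{\,1-(1+\delta/6)p'/p_0}.$$
Sum this over $t=t_0-j\ge0$, $j=0,1,\dots$. The total is at most $Cd^{-\delta/6}$. Outside these events, monotonicity of $\Omega_t^-$ gives $A_{S_t}\succeq c_1e^{-t-1}I$ for all $t\le t_0$. Take $c_0=c_1/e$. ∎

**Lemma 5** *With probability at least $1-2/d$, for all $t\le\min\{\tau,t_0\}$ and $a\in S_t$,*
$$|y_a|\le Ce^t\max_b|\langle\mathcal W_b,\mathcal D\rangle|,\qquad\|\mathcal R_a\|\le C\max_b\|\mathcal W_b\|.\tag{16}$$

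*Proof.* Let $q$ be the least even integer with $q\ge\log d$. Take either $F_b=e^{-t}y_b$ or $F_b=\widetilde{\mathcal R}_b$, and put $\Phi=\sum_{b\in S_t}\operatorname{tr}F_b^q$. By Equation (14), the jump part of the drift is at most
$$\sum_{a,b\in S}(1-h_a)\Big[\operatorname{tr}\Big(F_b+\frac{\Pi_{ab}}{1-h_a}F_a\Big)^q-\operatorname{tr}F_b^q\Big].$$
Including $b=a$ only adds a non-negative trace.

Expand the powers. By Equation (13), the terms linear in $F_a$ sum to zero in the matrix case. In the scalar case they sum to $q\Phi$, which cancels $\partial_t\Phi=-q\Phi$.

For a word with $j\ge2$ factors $F_a$, the inequalities of Hölder and Young bound the absolute value of its trace by $(1-j/q)\operatorname{tr}F_b^q+(j/q)\operatorname{tr}F_a^q$. Also $|\Pi_{ab}|\le\bar h$, and every row and column sum of $(\Pi_{ab}^2)$ is at most $\bar h$. The drift is therefore at most
$$\sum_{j\ge2}\binom qj(2\bar h)^{j-1}\Phi\le q^2\bar h\,e^{2q\bar h}\,\Phi.$$
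By Equation (15), this coefficient has integral at most $Cq$ over $[0,t_0]$. The maximal inequality for non-negative supermartingales gives $\sup\Phi\le d\,e^{Cq}\Phi_0$, except with probability $1/d$. Now use $\Phi_0\le2d^3\max_b\|F_b(0)\|^q$ and take $q$th roots. ∎

### C | Proof of Proposition 2

Let $\tau'$ be the minimum of $\tau$ and the first time at which Equation (16) fails. Put $\mathcal X_t=\mathcal Y_{\min\{t,\tau'\}}-\mathcal D$.

By Lemma 4 and Equation (11), $\Omega_{t_0}$ has rate at most $p(\delta/2)$, so we can couple it inside $\Omega$. With probability at least $1-Cd^{-c}$ we have $\tau'>t_0$. Then $A_\Omega$ is invertible, $\mathcal Y_{t_0}$ is supported on $\Omega$, and $\mathcal P_{T^\perp}\mathcal Y_{t_0}=\mathcal X_{t_0}$. It remains to bound $\|\mathcal X_{t_0}\|$.

For $\beta>0$, let $\Psi(\mathcal X)=\operatorname{tr}\exp(\beta\widetilde{\mathcal X})\ge e^{\beta\|\mathcal X\|}$. Write $\Psi'[\Delta]$ and $\Psi''[\Delta]$ for its directional derivatives at $\mathcal X$. Fact 4 and $e^x-1-x\le e^{|x|}x^2/2$ give
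$$0\le\Psi''[\Delta]\le\beta^2\|\Delta\|^2\Psi,\qquad\Psi(\mathcal X+\Delta)-\Psi(\mathcal X)-\Psi'[\Delta]\le\tfrac12e^{\beta\|\Delta\|}\Psi''[\Delta].\tag{17}$$
In the drifts below, first-order terms cancel because $\sum_a(1-h_a)\Delta_a=0$.

**(a) Fourier-type basis.** Assume $\mathcal D\ne0$, and take $\beta=\sqrt r\log d/\|\mathcal D\|_F$. Before $\tau'$,
$$|y_a|\le C\sqrt\varepsilon\,e^t\|\mathcal D\|_F,\qquad\sum_ay_a^2=\langle\mathcal D,A_S^{-1}\mathcal D\rangle\le Ce^t\|\mathcal D\|_F^2,\qquad\|\mathcal R_a\|\le C\sqrt{\varepsilon/r}.$$
Hence $\beta\|\Delta_a\|\le C\varepsilon\log d/p_0\le C$. By Equation (17), $\Psi(\mathcal X_t)$ has drift at most $C\varepsilon e^t(\log^2d)\Psi$. This coefficient has integral at most $C\log d$, so $\mathbb E\Psi(\mathcal X_{t_0})\le d^C$. Markov's inequality gives $\|\mathcal X_{t_0}\|\le C\|\mathcal D\|_F/\sqrt r$, except with probability $1/d$.

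**(b) General basis.** Put $t_j=\max\{t_0-j,0\}$. Fix an integer $0\le j<t_0$ and consider the interval $[t_{j+1},t_j]$. On it, before $\tau'$, Equations (1), (4), (11) and (16) give
$$|y_a|\le v_j:=Ce^{t_j}\sqrt{\nu r/N},\qquad\|\Delta_a\|\le L_j:=2v_j\sqrt{n_3}\le\frac{Ce^{-j}}{\sqrt{\nu r}\,\log d}.$$
Take $\beta=\kappa/L_j$, where $\kappa$ is a constant chosen below. Constants $C_\kappa$ depend only on $\kappa$ and $\delta$.

*Step 1: comparison with a Gaussian on the mask.* Condition on the history up to $t_{j+1}$. Let $\Omega'=\Omega_{t_{j+1}}$ and $\mathcal G=\sum_{a\in\Omega'}g_a\mathcal W_a$, with fresh independent standard Gaussians $g_a$. Define
$$\psi(u,\mathcal X)=\mathbb E_g\Psi(\mathcal X+\sqrt u\,\mathcal G).$$
This function satisfies Equation (17), and $\partial_u\psi=\frac12\sum_{a\in\Omega'}\psi''[\mathcal W_a]\ge0$.

Since $\psi''$ is a positive semi-definite form and $I-\Pi$ is a projection, $\sum_{a\in S}\psi''[\mathcal R_a]\le\sum_{a\in S}\psi''[\mathcal W_a]$. Before $\tau'$ we have $S_t\subset\Omega'$. So the jump part of the drift of $\psi$ is at most
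$$e^\kappa v_j^2\sum_{a\in S}\psi''[\mathcal R_a]\le\sigma^2\partial_u\psi,\qquad\sigma^2:=2e^\kappa v_j^2.$$
After $\tau'$ there are no jumps. Thus $\psi(\sigma^2(t_j-t),\mathcal X_t-\mathcal X_{t_{j+1}})$ is a supermartingale on the whole interval, whose length is at most one. Removing the conditioning,
$$\mathbb E\Psi(\mathcal X_{t_j}-\mathcal X_{t_{j+1}})\le\mathbb E\Psi(\sigma\mathcal G).\tag{18}$$

*Step 2: comparison with a full Gaussian.* Let $p'$ be the rate of $\Omega'$, and $\chi_a$ its indicators. By Lemma 4 and Equation (11), $np'\le Ce^j\nu r\log d$. Also $\beta\sigma\|\mathcal W_a\|\le\kappa_1:=\kappa e^{\kappa/2}$. For $|x|\le\kappa_1$,
$$\mathbb Ee^{x\chi_ag_a}=1+p'(e^{x^2/2}-1)\le\exp\big(p'e^{\kappa_1^2/2}x^2/2\big).$$
By Fact 4, replacing $\chi_ag_a$ by $\sqrt{p'}e^{\kappa_1^2/4}g_a$, one index at a time, cannot decrease the right side of Equation (18).

After all replacements, $\mathcal G$ becomes $\sqrt{p'}e^{\kappa_1^2/4}\,\Gamma$, where $\Gamma=\sum_{a\in[N]}g_a\mathcal W_a$ has independent standard Gaussian entries. The real and imaginary parts of a Fourier slice of $\Gamma$ each have independent, identically distributed entries of variance at most $n_3$. So the norm of the slice has mean at most $4\sqrt{nn_3}$. It is also $\sqrt{n_3}$-Lipschitz in $\Gamma$. Since $\beta\sigma\sqrt{n_3}\le\kappa_1$, Gaussian concentration gives
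$$\mathbb E\Psi(\sigma\mathcal G)\le2d\exp\big(C_\kappa\sqrt{np'}\big).$$

*Step 3: summation.* By Markov's inequality and $\nu r\ge1$, except with probability $2d^{-j-1}$,
$$\|\mathcal X_{t_j}-\mathcal X_{t_{j+1}}\|\le\frac{L_j}\kappa\Big((j+2)\log d+C_\kappa\sqrt{np'}\Big)\le\frac{C(j+2)e^{-j}}\kappa+\frac{C_\kappa e^{-j/2}}{\sqrt{\log d}}.$$
Summing over $j$ gives $\|\mathcal X_{t_0}\|\le C/\kappa+C_\kappa/\sqrt{\log d}$, except with probability $4/d$. Choose $\kappa=4C$. For large $d$ the bound is at most $1/2$. ∎
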